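# Max-Min Diversification with Fairness Constraints on Every Prefix: A Sharp Threshold for Proportional Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm for max-min diversification produces one ranking whose first $k$ items are a $\frac12$-approximate solution for every $k$. We determine how much of this guarantee survives when the items of a metric space belong to $C$ disjoint groups and every prefix must represent the groups in proportion to given shares $p_1\ge\dots\ge p_C$. The answer is governed by
$$\lambda=\sum_{c=1}^{C}\frac{p_c}{p_c+p_{c+1}+\dots+p_C},$$
which is the harmonic number $H_C$ for equal shares. There is always a proportional ranking whose first $k$ items have at least half the diversity of the best proportional set of nominal size $\lambda(k+C-1)$. If $\lambda$ is replaced by any smaller factor, no positive ratio can be guaranteed, even on the real line. For fixed $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm attains ratio $\frac12$ against size $(1+\varepsilon)\lambda(k+a)$ on $n$ items, where $a=O(C\log^2 n/(\varepsilon^6p_C))$. No polynomial-time algorithm attains a larger ratio unless P=NP. A second polynomial-time algorithm attains ratio $\frac14$ against size $(2+\varepsilon)\lambda(k+C-1)$.

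## 1 Introduction

Search results, recommendations and data summaries are often read from the top, and their designer does not know where a reader will stop. For max-min diversification (MMD), which maximizes the smallest distance among $k$ selected items, this causes no difficulty. The farthest-point greedy algorithm [13, 19] does not need to know $k$, and every prefix of its output is $\frac12$-approximate.

Wang, Mathioudakis, Li and Fabbri [20] studied *fair max-min diversification* (FMMD), in which the number of items taken from each group must lie between given bounds. Their evaluation makes these bounds proportional to $k$ and runs the algorithms for a range of values of $k$. Each value is a separate problem, and an item selected for one size may be dropped at the next.

This paper asks for a fair counterpart of the greedy ranking: a single ordering whose prefixes are all proportional and all nearly as diverse as possible. We call this problem *fair max-min ranking* (FMMR).

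The obstacle is competition over time. Suppose that each group is confined to a common region until the required separation becomes small enough for it to spread out elsewhere. A solution for one size can forget the groups that have left the region. A ranking cannot, because their early items still occupy it. We compute the exact cost of this effect and show that no instance is worse.

### 1.1 Related Work

Moumoulidou *et al.* [18] introduced the fair variant of MMD. Addanki *et al.* [1] gave a $\frac1{C+1}$-approximation and introduced the linear program that we use. Wang *et al.* [20] gave an exact algorithm and a $\frac{1-\varepsilon}{5}$-approximation whose running time is exponential in $k$. Recently, Mahabadi *et al.* [15] obtained ratio $\frac16$ in time $f(C)\,\mathrm{poly}(n)$. Ansari *et al.* [5] obtained ratio $\frac14$ for constant $C$ and $\frac12$ for two groups. Mestre *et al.* [16] adapted Haxell's argument for independent transversals [14] to obtain ratio $\frac14$ in time $2^{O(k)}\mathrm{poly}(n)$. All of these results concern one solution size. They do not produce nested solutions, and Theorem 2.3 shows that nested solutions with the same guarantees need not exist.

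Group constraints on prefixes are standard in fair ranking [7, 21], where the objective is built from scores of individual items. Nested solutions are studied in incremental clustering [17]. Comparing a nested solution with an optimum of a different size follows the size-competitive analysis of Chrobak *et al.* [8]. We know of no earlier guarantee for max-min diversity under proportional constraints on all prefixes.

We borrow three techniques. The existence proof applies the theorem of Aharoni and Haxell [2]. Section 3.2 uses an exponential potential, as in algorithms for fractional packing and covering [10]. Section 3.3 uses the lazy layered search developed in [3, 4, 12].

### 1.2 Our Results

Let $\mathtt{OPT}(s)$ be the best diversity of a set with at least $p_cs$ items from every group $c$. A ranking has *ratio* $\gamma$, *lag* $\Lambda$ and *offset* $a$ if, for every $k$, its first $k$ items have diversity at least $\gamma\cdot\mathtt{OPT}(\Lambda(k+a))$. We give three deterministic algorithms for arbitrary metrics and any number of groups.

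| Algorithm | Ratio | Lag | Offset | Time |
|---|---|---|---|---|
| FMMR-E (Theorem 3.2) | $1/2$ | $\lambda$ | $C-1$ | exponential |
| FMMR-L (Theorem 3.4) | $1/2$ | $(1+\varepsilon)\lambda$ | $O\big(\frac{C\log^2n}{\varepsilon^6p_C}\big)$ | $n^{O(1/\varepsilon)}$ |
| FMMR-A (Theorem 3.6) | $1/4$ | $(2+\varepsilon)\lambda$ | $C-1$ | $n^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ |

Two lower bounds hold for every fixed vector of shares. A lag below $\lambda$ rules out every positive ratio, even with offset $o(n)$ (Theorem 2.3). A ratio above $\frac12$ is NP-hard to achieve with any constant lag and offset $n^{o(1)}$ (Theorem 2.4). Thus $\lambda$ is the exact threshold, and FMMR-L is optimal in its ratio and, up to $1+\varepsilon$, in its lag. For $C=1$, Theorem 3.2 gives the guarantee of the greedy ranking.

The threshold comes from a Hall-type condition for arbitrary prefix quotas. This condition is sufficient for ratio $\frac12$ and, up to one item per group, necessary for any positive ratio in the worst case (Theorem 3.1).

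## 2 Preliminaries

**Fair Max-Min Diversification (FMMD).** Let $(V,d)$ be a metric space on $n\ge3$ items, partitioned into groups $V_1,\dots,V_C$. The diversity $div(S)$ is the least distance between two distinct items of $S$. If $|S|\le1$, we set it to the diameter of $V$. For $b\in\mathbb R_{\ge0}^C$, let
$$\mathtt{OPT}(b)=\max\{div(S): |S\cap V_c|\ge b_c\text{ for all }c\},$$
with value $0$ if no such set exists. This is the FMMD optimum for the quotas $\lceil b_c\rceil$, and it is non-increasing in $b$.

Fix shares $p_1\ge\dots\ge p_C>0$ with sum $1$, assumed rational in algorithmic statements. We write $\mathtt{OPT}(s)=\mathtt{OPT}(sp)$, $p(A)=\sum_{c\in A}p_c$ and $V_A=\bigcup_{c\in A}V_c$.

**Fair Max-Min Ranking (FMMR).** A ranking is a sequence of distinct items. Let $S_k$ be the set of its first $k$ items, and let $n_c(k)=|S_k\cap V_c|$.

We assign groups to positions by the Jefferson–D'Hondt method [6]. The $j$-th *slot* of group $c$ has *time* $j/p_c$. Sort all slots by time, breaking ties arbitrarily, and let $g(k)$ and $\tau_k$ be the group and time of the $k$-th slot. A ranking is *proportional* if its $k$-th item lies in $V_{g(k)}$ for every $k$, and it continues until a slot belongs to an exhausted group. If $p_c=|V_c|/n$, it orders the whole dataset.

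At most $k$ slots have time at most $k$, and at least $\tau-C$ slots have time less than $\tau$. Hence
$$\tau_k\le k+C-1,\qquad \lfloor p_ck\rfloor\le n_c(k)\le p_c(k+C-1).\tag{2.1}$$
FMMR asks for a proportional ranking with good ratio, lag and offset.

**The Threshold.** Put $P_c=p_c+\dots+p_C$, so that $\lambda=\sum_cp_c/P_c$. We have $p_c/P_c\ge1/(C-c+1)$, and $p_c/P_c\le\ln(P_c/P_{c+1})$ for $c<C$. Therefore
$$H_C\le\lambda\le\min\{C,\ 1+\ln(1/p_C)\}.$$
The next lemma says that every staircase contains a rectangle with a $1/\lambda$ fraction of its area.

**Lemma 2.1.**

(a) For every nonzero $z\in\mathbb R_{\ge0}^C$ there is a positive $s\in\{z_1,\dots,z_C\}$ such that $A=\{c:z_c\ge s\}$ satisfies $\lambda s\,p(A)\ge\sum_cp_cz_c$.

(b) For every nonempty finite set $I$ of positions there is a position $h\le\max I$ such that $A=\{g(i):i\in I,\ i\ge h\}$ satisfies $\lambda\tau_h\,p(A)\ge|I|$.

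*Proof.* (a) Let $R$ be the maximum of $s\cdot p(\{c:z_c\ge s\})$ over $s\in\{z_1,\dots,z_C\}$. Order the groups so that $z_{\sigma(1)}\le\dots\le z_{\sigma(C)}$. Then
$$\sum_cp_cz_c\le R\sum_{j}\frac{p_{\sigma(j)}}{\sum_{i\ge j}p_{\sigma(i)}}.$$
Consider consecutive shares $x,y$ followed by shares of total $P$. The sum on the right with $x$ first, minus the sum with $y$ first, equals
$$\frac{(x-y)xy}{(x+y+P)(x+P)(y+P)}.$$
So the sum is largest when the shares are non-increasing, and then it equals $\lambda$.

(b) Let $z_c$ be the largest time of a position of group $c$ in $I$, or $0$ if there is none. Then $|I|\le\sum_cp_cz_c$. Apply (a), and let $h$ be the first position with time $s$. ∎

**Hardness of FMMR.** We first construct the common region described in the introduction.

**Lemma 2.2.** Let $b^1\le\dots\le b^N$ be vectors in $\mathbb R_{\ge0}^C$, let $k_1,\dots,k_C\in\{0,\dots,N\}$, and let $\gamma\in(0,1]$. Let $m,M$ be positive integers with $M\ge\max_c b^N_c$ and
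$$m\ge\sum_{c:\,k_c\ge k}\lceil b^k_c\rceil\quad\text{for all }k\in[N].$$
There is an instance on the real line, with $m+M$ items per group, in which every ranking with $div(S_k)\ge\gamma\,\mathtt{OPT}(b^k)$ for all $k\in[N]$ satisfies $\sum_cn_c(k_c)\le m+C$.

*Proof.* Put $\zeta=\gamma/(4M)$. For $i\in[m]$, the *shared site* $i$ consists of one item of each group, at distinct points of $[i,i+\gamma\zeta^N/2]$. The *private site* of group $c$ consists of $M$ items of that group, at the points $m+c+r\zeta^{k_c+1}$ for $0\le r<M$. Items of different sites are at distance at least $\frac12$.

Fix $k\in[N]$. The groups with $k_c\ge k$ can meet their quotas in $b^k$ using each shared site at most once. Every other group can use its private site, whose spacing is at least $\zeta^k$. Hence $\mathtt{OPT}(b^k)\ge\zeta^k$.

It follows that $S_N$ contains at most one item of each shared site. The private site of $c$ has diameter less than $\gamma\zeta^{k_c}$, so $S_{k_c}$ contains at most one of its items. The sets $S_{k_c}\cap V_c$ are disjoint, and so their total size is at most $m+C$. ∎

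**Theorem 2.3.** Fix the shares, $\alpha\in[0,1)$, $0<\Lambda<(1-\alpha)\lambda$, $\gamma>0$ and a non-negative function $a(n)=o(n)$. There are an integer $N$ and an instance on the real line, with at least $N$ items per group, in which no ranking satisfies
$$n_c(k)\ge(1-\alpha)p_ck-a(n)\quad\text{and}\quad div(S_k)\ge\gamma\,\mathtt{OPT}\big(\Lambda(k+a(n))\big)$$
for all $c$ and all $k\le N$. This remains true for random rankings that satisfy the first inequality only in expectation and the second always.

*Proof.* Assume $\gamma\le1$, and fix $\Lambda'$ with $\Lambda<\Lambda'<(1-\alpha)\lambda$. For a large integer $t$, put
$$k_c=\lfloor t/P_c\rfloor,\quad N=k_C,\quad m=\lceil\Lambda't\rceil,\quad M=\lceil(\Lambda+1)t/p_C\rceil.$$
Then $n=C(m+M)=\Theta(t)$, so $a=a(n)=o(t)$. Let $b^k=\Lambda(k+a)p$.

For $k\le N$, the set $\{c:k_c\ge k\}$ has the form $\{j,\dots,C\}$ with $kP_j\le t$. Its rounded quotas therefore sum to at most $\Lambda t+\Lambda a+C\le m$. Also $M\ge\max\{N,\max_cb^N_c\}$ for large $t$. By Lemma 2.2, the diversity requirement forces $\sum_cn_c(k_c)\le m+C$.

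The fairness requirement makes this sum, or its expectation, at least $(1-\alpha)(\lambda t-1)-Ca$. This exceeds $m+C$ for large $t$. ∎

For rational shares we can also ensure $|V_c|=p_cn$. Add $O(t)$ items to the first shared site, which affects neither proof.

The second bound is the usual reduction from independent set; compare [1].

**Theorem 2.4.** Fix the shares, $\gamma>\frac12$, $\Lambda\ge1$ and $a(n)=n^{o(1)}$. Unless P=NP, no polynomial-time algorithm always finds a proportional ranking with ratio $\gamma$, lag $\Lambda$ and offset $a(n)$.

*Proof.* Given a graph with independence number $\iota$, create one item per group for each vertex. Two distinct items are at distance $1$ if their vertices are equal or adjacent, and at distance $2$ otherwise. Then $\mathtt{OPT}(s)=2$ whenever $s\le\iota-C$.

The longest prefix of diversity $2$ thus yields an independent set of size at least $\max\{1,\lfloor(\iota-C)/\Lambda-a(n)\rfloor\}$. This approximates $\iota$ within $n^{o(1)}$, which is NP-hard [22]. ∎

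## 3 Algorithms

All three algorithms give each position a distance threshold, with thresholds decreasing along the ranking. Two items must be separated according to the threshold of the later one. Once the benchmark becomes $0$, the remaining positions are filled with arbitrary unused items of the prescribed groups.

### 3.1 An ILP-Based Algorithm with Optimal Lag

We use the following form of the Aharoni–Haxell theorem [2]. Let the vertices of a graph be partitioned into $W_1,\dots,W_N$, and write $W_I=\bigcup_{i\in I}W_i$. Suppose that, for every nonempty $I\subseteq[N]$, the set $W_I$ contains an independent set that cannot be covered by the closed neighborhoods of fewer than $|I|$ vertices of $W_I$. Then there is an independent set with one vertex in each $W_i$. (The theorem in [2] is stated for hypergraphs. To obtain this form, represent each vertex by itself together with its incident edges.)

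**Theorem 3.1.** Let $g:[N]\to[C]$ be any assignment of groups to positions, and let $b^1\le\dots\le b^N$ be non-negative integer vectors. For nonempty $I\subseteq[N]$, define
$$\mu(I)=\max_{h\in[N]}\ \sum_{c\in\{g(i)\,:\,i\in I,\ i\ge h\}}b^h_c .$$

(a) If $\mu(I)\ge|I|$ for all $I$, then every instance with $\mathtt{OPT}(b^N)>0$ has a ranking that follows $g$ and satisfies $div(S_k)\ge\frac12\mathtt{OPT}(b^k)$ for all $k\in[N]$.

(b) If $1\le\mu(I)<|I|-C$ for some $I$, then for every $\gamma>0$ there is an instance on the real line, with at least $N$ items per group, in which no ranking that follows $g$ satisfies $div(S_k)\ge\gamma\,\mathtt{OPT}(b^k)$ for all $k\in[N]$.

*Proof.* (a) Put $\delta_k=\mathtt{OPT}(b^k)$, so that $\delta_1\ge\dots\ge\delta_N>0$. Let $W_k=\{(v,k):v\in V_{g(k)}\}$. Join distinct vertices $(u,i)$ and $(v,k)$ when $d(u,v)<\delta_{\max(i,k)}/2$.

Fix $I$. Let $h$ attain $\mu(I)$, and let $A$ be the corresponding set of groups. For each $c\in A$, choose $i_c\in I$ with $i_c\ge h$ and $g(i_c)=c$. Let $O$ attain $\mathtt{OPT}(b^h)$, and put
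$$J=\{(v,i_c):c\in A,\ v\in O\cap V_c\}.$$
Then $J\subseteq W_I$ is independent, and $|J|\ge\mu(I)\ge|I|$.

If $(u,i)$ equals or is adjacent to $(v,i_c)\in J$, then $d(u,v)<\delta_h/2$, because $i_c\ge h$. The items of $O$ are at least $\delta_h$ apart. Hence every closed neighborhood contains at most one vertex of $J$, and the Aharoni–Haxell theorem applies.

The resulting independent set gives an item for each position. The items at positions $i<j\le k$ are at distance at least $\delta_j/2\ge\delta_k/2>0$, as required.

(b) Apply Lemma 2.2 with $m=\mu(I)$ and $M$ large. Let $k_c$ be the last position of group $c$ in $I$, or $0$ if there is none. A ranking that follows $g$ has $\sum_cn_c(k_c)\ge|I|>m+C$. ∎

**Algorithm Description.** FMMR-E computes $\delta_k=\mathtt{OPT}(\lambda\tau_k)$ with the exact algorithm of [20]. For the positions with $\delta_k>0$, it builds the graph from the proof above and solves the integer linear program (ILP)
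$$\sum_{w\in W_k}x_w=1\ \text{ for all }k,\qquad x_w+x_{w'}\le1\ \text{ for all edges }ww',\qquad x_w\in\{0,1\}.$$

**Theorem 3.2.** FMMR-E returns a proportional ranking with ratio $\frac12$, lag $\lambda$ and offset $C-1$.

*Proof.* Take $b^k_c=\lceil\lambda\tau_kp_c\rceil$. Lemma 2.1(b) gives $\mu(I)\ge|I|$ for all $I$, so the ILP is feasible by Theorem 3.1(a). Finally, $\tau_k\le k+C-1$ by (2.1). ∎

### 3.2 A Polynomial-Time Algorithm with Nearly Optimal Lag

The preceding argument is topological and does not give an efficient algorithm. We replace it by local search, and we replace optimal sets by solutions of the linear program of [1].

For $s$ with $\mathtt{OPT}(s)>0$, let $\delta(s)$ be the largest pairwise distance $\delta$ for which the following system is feasible:
$$x\ge0,\qquad x(V_c)\ge p_cs\ \text{ for all }c,\qquad x(\{v:d(u,v)<\delta/2\})\le1\ \text{ for all }u\in V.\tag{3.1}$$
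The function $\delta(s)$ is non-increasing and computable in polynomial time. The indicator vector of an optimal set shows that $\delta(s)\ge\mathtt{OPT}(s)$. We call $x(X)=\sum_{v\in X}x_v$ the *mass* of $X$.

**Algorithm Description.** For $\varepsilon\in(0,1)$, set
$$\xi=\frac{\varepsilon}{14},\qquad \beta=\frac{2\ln n}{\xi^2},\qquad t_0=\Big\lceil\frac{12C\ln^2n}{p_C\,\xi^6}\Big\rceil,$$
$$t_j=(1+\xi)^jt_0,\qquad s_j=(1+8\xi)\lambda t_j\qquad(j\ge0),$$
and put $t_{-1}=0$. Let $L$ be the largest index with $\mathtt{OPT}(s_L)>0$, that is, with $p_cs_L\le|V_c|$ for all $c$. If there is none, the guarantee below is vacuous and we return any proportional ranking. Write $\delta_j=\delta(s_j)$.

A *class* is a pair $i=(c,j)$ of a group and a *level* $0\le j\le L$. Its *demand* is $D_i=p_c(t_j-t_{j-1})$. Since $t_L\le n$, the total demand is at most $n$, and the number of classes is $Q\le3C\xi^{-1}\ln n$. The choice of $t_0$ gives
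$$D_i\ge\xi p_Ct_0\ge2Q\beta/\xi^2\qquad\text{for all }i.\tag{3.2}$$

The algorithm maintains a set $S$ of pairs $(v,j)$, each consisting of an item and a level. Two pairs $(u,\ell)$ and $(v,j)$ *conflict* if $d(u,v)<\delta_{\max(\ell,j)}/2$. The pair $(v,j)$ with $v\in V_c$ belongs to class $(c,j)$. If $S$ has $m_i$ members in class $i$, define
$$w_i=\exp\big(\beta(1+\xi-m_i/D_i)\big),\qquad\Phi=\sum_iD_iw_i .$$
A *move* inserts a pair into a class $i$ with $m_i+1\le(1+\xi)D_i$, after removing all members of $S$ that conflict with that pair. We call these members its *blockers*.

> **Algorithm FMMR-L**
> 1. Set $S\leftarrow\emptyset$.
> 2. While $m_i<D_i$ for some class $i$, make the move that minimizes $\Phi$.
> 3. For each group, sort its items in $S$ by increasing level. Assign them in this order to its slots of time at most $t_L$.
> 4. Fill the remaining slots with unused items.

Throughout, distinct members of $S$ do not conflict, and $m_i\le(1+\xi)D_i$ for all $i$.

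**Theoretical Analysis.** Averaging over one solution of (3.1) does not directly give a good move, since different classes need solutions at different scales. We therefore choose a weight threshold below which demand grows slowly, and apply Lemma 2.1 to the classes above it.

**Lemma 3.3.** If $m_i<D_i$ for some $i$, then some move decreases $\Phi$ by at least $\xi\beta n^{-1-1/\xi}\,\Phi$.

*Proof.* Let $D(\theta)=\sum_{i:\,w_i\ge\theta}D_i$. Choose $\theta>0$ to maximize $\theta^\xi D(\theta)$; the maximum is attained at one of the weights. Write $D=D(\theta)$.

Let $w_{\max}$ be the largest weight. By hypothesis, $w_{\max}>e^{\beta\xi}=n^{2/\xi}$. Since $D\le n$ and $D(w_{\max})\ge1$, we get
$$\theta\ge w_{\max}\,n^{-1/\xi}\ge e.\tag{3.3}$$
For $y\in S$, let $w(y)$ be the weight of its class. The choice of $\theta$ gives $D(u\theta)\le u^{-\xi}D$ for $0<u\le1$. Therefore
$$\sum_{y\in S}\min\Big\{\frac{w(y)}\theta,1\Big\}=\int_0^1|\{y\in S:w(y)\ge u\theta\}|\,du\le\frac{1+\xi}{1-\xi}\,D.\tag{3.4}$$

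*Candidates.* For each group $c$, let $j_c$ be the largest level with $w_{(c,j_c)}\ge\theta$, and put $z_c=t_{j_c}$. Put $z_c=0$ if there is no such level. The demands of a group telescope, so $D\le\sum_cp_cz_c$.

Lemma 2.1(a) gives a level $j$ and a set $A$ of groups such that $j_c\ge j$ for all $c\in A$ and $\lambda t_jp(A)\ge D$. Let $x$ solve (3.1) for $s_j$ and $\delta_j$. Then
$$x(V_A)\ge(1+8\xi)D.$$
For $v\in V_c$ with $c\in A$, consider inserting $(v,j_c)$. Its class $i$ has $w_i\ge\theta\ge e$, so $m_i\le(1+\xi)D_i-D_i/\beta$. By (3.2), this insertion is a legal move.

If $(u,\ell)\in S$ blocks this move, then $d(u,v)<\delta_j/2$. Thus each member of $S$ blocks candidates of total mass at most $1$.

*Discarding bad candidates.* Call $v$ *expensive* if the sum of $\min\{w(y)/\theta,1\}$ over its blockers $y$ exceeds $1-3\xi$. By (3.4) and $\xi\le\frac1{14}$, the expensive candidates have mass at most
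$$\frac{(1+\xi)D}{(1-\xi)(1-3\xi)}<(1+7\xi)D.$$
Call $v$ *disruptive* if it has more than $\xi D_i/\beta$ blockers in some class $i$. For a fixed $i$, such candidates have mass at most $m_i\beta/(\xi D_i)\le2\beta/\xi$. By (3.2), all disruptive candidates together have mass at most $2Q\beta/\xi\le\xi D$.

Hence some candidate $v$ is neither expensive nor disruptive. Each of its blockers has weight below $\theta$, so their weights sum to at most $(1-3\xi)\theta$.

*The change in potential.* Let $v$ have $r_i$ blockers in class $i$, and let $i^*$ be the class of its pair. The move multiplies $w_i$ by $e^{q_i}$, where
$$q_i=\beta\,(r_i-\mathbf 1[i=i^*])/D_i .$$
We have $|q_i|\le\xi$, because $v$ is not disruptive and (3.2) holds. Using $e^{q}-1\le q+\xi|q|$ for $|q|\le\xi$, we obtain
$$\Delta\Phi\le(1+\xi)\beta\sum_ir_iw_i-(1-\xi)\beta w_{i^*}\le\beta\theta\big((1+\xi)(1-3\xi)-(1-\xi)\big)\le-\xi\beta\theta .$$
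The lemma follows from (3.3) and $\Phi\le nw_{\max}$. ∎

**Theorem 3.4.** For $\varepsilon\in(0,1)$, FMMR-L runs in $n^{O(1/\varepsilon)}$ time, up to a polynomial in the input length. It returns a proportional ranking with ratio $\frac12$, lag $(1+\varepsilon)\lambda$ and offset $t_0+C=O(C\log^2n/(\varepsilon^6p_C))$.

*Proof.* Every weight starts at $e^{\beta(1+\xi)}$ and stays at least $1$. By Lemma 3.3, the loop ends after $O(\xi^{-1}n^{1+1/\xi})$ moves. Evaluating $\Phi$ to relative error $n^{-O(1/\xi)}$ suffices to find a move with half the guaranteed decrease, so finite precision changes this bound only by a constant factor.

At the end, each group $c$ has at least $p_ct_j$ members of $S$ at levels at most $j$. Every slot of time at most $t_j$ therefore receives an item of level at most $j$.

Suppose $\tau_k\le t_L$, and let $j$ be least with $t_j\ge\tau_k$. All items of $S_k$ have level at most $j$, so
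$$div(S_k)\ge\delta_j/2\ge\tfrac12\mathtt{OPT}(s_j).$$
Moreover,
$$s_j\le(1+8\xi)(1+\xi)\lambda\max\{\tau_k,t_0\}\le(1+\varepsilon)\lambda(k+t_0+C).$$
If $\tau_k>t_L$, the last expression is at least $s_{L+1}$, and the benchmark is $0$. ∎

### 3.3 A Polynomial-Time Algorithm for Short Prefixes

The offset of FMMR-L matters when prefixes are short or some share is very small. We now reduce the offset to $C-1$, at the cost of a factor of about $2$ in both the ratio and the lag.

Fix $\varepsilon\in(0,1)$ and reset $\xi=\varepsilon/7$. Let $N$ be the number of positions with $\mathtt{OPT}((2+\varepsilon)\lambda\tau_k)>0$. For $k\le N$, put $\delta_k=\delta((2+\varepsilon)\lambda\tau_k)$.

A *placement* is a pair $(v,k)$ with $v\in V_{g(k)}$ and $k\le N$. Two placements $(u,i)$ and $(v,k)$ now *conflict* if $d(u,v)<\delta_{\max(i,k)}/4$. We maintain a partial ranking without conflicts.

**Lemma 3.5.** Let $T\subseteq[N]$ have size $m\ge1$, and let $Z$ be a set of at most $(2+3\xi)m$ items. In polynomial time we can find a set $X$ of $\lceil\xi m\rceil$ placements, at distinct positions of $T$, such that:

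(i) each $(v,k)\in X$ has $d(v,u)\ge\delta_k/2$ for all $u\in Z$;

(ii) distinct $(v,k),(v',k')\in X$ have $d(v,v')\ge\max\{\delta_k,\delta_{k'}\}/2$.

*Proof.* Start with $X=\emptyset$ and scan $h=N,N-1,\dots,1$. At stage $h$, repeatedly add a placement $(v,k)$ such that $k\in T$ is unused by $X$, $k\ge h$, and $v$ is at distance at least $\delta_h/2$ from $Z$ and from the items of $X$. Stop as soon as $|X|=\lceil\xi m\rceil$. Properties (i) and (ii) hold because every position used up to stage $h$ is at least $h$.

Suppose that the scan ends with $|X|<\xi m$. Let $I$ be the set of unused positions of $T$, so $|I|>(1-\xi)m$. Take $h$ and $A$ from Lemma 2.1(b).

When stage $h$ ended, every item of $V_A$ was at distance less than $\delta_h/2$ from $Z$ or from an item of $X$. A solution of (3.1) for $\delta_h$ therefore satisfies
$$x(V_A)\le|Z|+|X|<(2+4\xi)m.$$
On the other hand,
$$x(V_A)\ge(2+\varepsilon)|I|>(2+7\xi)(1-\xi)m\ge(2+4\xi)m,$$
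a contradiction. ∎

**Algorithm Description.** To *refill* a position is to put a new item there, replacing its current item if it has one. The procedure below receives a set $T$ of positions to refill and a set $U$ of placements to protect. It requires $|U|\le(1+3\xi)|T|$.

> **Procedure** Repair$(T,U)$
> 1. Let $m=|T|$. Obtain $X$ from Lemma 3.5, where $Z$ consists of the items in $U$ and the items currently at positions in $T$.
> 2. At any moment, let $T'$ be the positions of $T$ not yet refilled during this call. Let $Y$ be the positions whose current placements conflict with a member of $X$.
> 3. While $|T'|\ge(1-\xi^2)m$ and $|Y|\ge(1-\xi)|X|$, call Repair$(T'\cup Y,\ U\cup X)$.
> 4. If $|T'|\ge(1-\xi^2)m$, install every member of $X$ that conflicts with no current placement.

FMMR-A starts with the empty ranking. While the set $T$ of empty positions in $[N]$ is nonempty, it calls Repair$(T,\emptyset)$.

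**Theorem 3.6.** For $\varepsilon\in(0,1)$, FMMR-A runs in $n^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ time, up to a polynomial in the input length. It returns a proportional ranking with ratio $\frac14$, lag $(2+\varepsilon)\lambda$ and offset $C-1$.

*Proof.* We prove by downward induction on $m$ that a call terminates and has three properties:

- it keeps the ranking free of conflicts;
- it installs no placement that conflicts with $U$;
- it refills more than $\xi^2m$ positions of $T$.

By Lemma 3.5(i), members of $X$ conflict neither with $U$ nor with the placements initially in $T$. Subcalls protect $X$, so $Y$ can only shrink, and it stays disjoint from $T$.

Each subcall has a target of size
$$m'=|T'|+|Y|\ge(1-\xi^2)m+(1-\xi)|X|\ge(1+\xi/2)m .$$
Its requirement $|U|+|X|\le(1+3\xi)m'$ follows from
$$(1+3\xi)\xi^2m\le(2\xi-3\xi^2)|X|,$$
which holds because $|X|\ge\xi m$ and $\xi\le\frac16$. So induction applies to the subcall.

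A refilled position leaves $T'\cup Y$. Hence each subcall shrinks this set by a factor of at least $1-\xi^2$, and the loop terminates.

If the loop ends with $|T'|<(1-\xi^2)m$, we are done. Otherwise $|Y|<(1-\xi)|X|$. By Lemma 3.5(ii) and the triangle inequality, each current placement conflicts with at most one member of $X$. Step 4 therefore installs more than $\xi|X|\ge\xi^2m$ placements at distinct positions of $T$. They do not conflict with each other, again by (ii). This completes the induction.

For the running time, choose an integer $E=O(\xi^{-1}\log(1/\xi))$ with $(1+\xi/2)^{-E}\le\xi^2/2$. We claim that a call with target size $m$ makes at most $2(N/m)^E$ calls in total, including itself.

Read from last to first, its subcalls have sizes at least $(1+\xi/2)(1-\xi^2)^{-j}m$ for $j=0,1,\dots$. By induction, the total is at most
$$1+2(N/m)^E(1+\xi/2)^{-E}\sum_{j\ge0}(1-\xi^2)^{jE}\le1+(N/m)^E\le2(N/m)^E .$$
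Each top-level call fills an empty position, and no position is ever emptied. So there are at most $N\le n$ top-level calls.

The final ranking has $div(S_k)\ge\delta_k/4\ge\frac14\mathtt{OPT}((2+\varepsilon)\lambda\tau_k)$ for $k\le N$. Inequality (2.1) gives the offset. ∎

## 4 Consequences for Bounded-Size Constraints

Wang *et al.* [20] allow each group to deviate from its share by a factor $1\pm\alpha$, with $\alpha=0.2$ in their experiments. For $\alpha\in(0,1)$, let $\mathtt{OPT}_\alpha(k)$ be the FMMD optimum for size $k$ and bounds $\lfloor(1-\alpha)p_ck\rfloor$ and $\lceil(1+\alpha)p_ck\rceil$, or $0$ if these are infeasible.

A set with $\lceil p_ck\rceil$ items from each group contains a feasible set. Conversely, a feasible set has more than $(1-\alpha)p_ck-1$ items from group $c$. Hence
$$\mathtt{OPT}(k)\le\mathtt{OPT}_\alpha(k)\le\mathtt{OPT}\big(\max\{0,(1-\alpha)k-1/p_C\}\big).$$
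Theorems 2.3 and 3.2, together with (2.1), now give the following.

**Corollary 4.1.**

(a) Suppose $(1-\alpha)\lambda>1$, as holds for $\alpha=0.2$ and any $C\ge2$. For every $\gamma>0$ there are an $N$ and an instance on the real line, with at least $N$ items per group, in which no ranking has $S_k$ feasible and $div(S_k)\ge\gamma\,\mathtt{OPT}_\alpha(k)$ for all $k\le N$.

(b) Every prefix returned by FMMR-E meets the lower bounds, and it meets the upper bounds once $k\ge(C-1)/\alpha$. Its diversity is at least $\frac12\mathtt{OPT}_\alpha(k')$, where
$$k'=\Big\lceil\frac{\lambda(k+C-1)+1/p_C}{1-\alpha}\Big\rceil .$$

The threshold is small for typical shares. For the group proportions reported in [20], $\lambda$ is about $1.7$ for Adult by sex, $3.7$ for Adult by race, and $2.8$ for Census by age. These are values of the formula; we have not run experiments.

## 5 Conclusion

We determined the worst-case cost of requiring proportional, diverse solutions to be nested. Up to an additive offset, the optimal lag is exactly $\lambda$, and it allows the same ratio $\frac12$ as the unconstrained greedy ranking. For fixed shares, local search attains this ratio in polynomial time, with lag $(1+\varepsilon)\lambda$ and a polylogarithmic offset.

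We do not know whether the guarantee of Theorem 3.2, with lag exactly $\lambda$ and offset $C-1$, can be achieved in polynomial time. For bounded-size constraints, our results place the optimal lag between $(1-\alpha)\lambda$ and $\lambda/(1-\alpha)$ but do not determine it. Because all our guarantees involve a lag, they also do not settle the approximability of FMMD at a single size.
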